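# A SHORT PROOF OF THE MINIMAX LOWER BOUND FOR JACOBI-TYPE INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A function on $[-1,1]$ is observed in Gaussian white noise through an operator whose singular functions are the Jacobi polynomials of type $(\alpha,\beta)$, $\alpha,\beta>-1/2$, and whose singular values decay polynomially. Willer (2009) bounded the $L^p$ minimax risk over needlet Besov balls from below by the slowest of one regular and two sparse rates. We give a short proof, valid for $1\le p<\infty$, in which all three rates come from one family of hypotheses. It rests on a form of Assouad's argument that allows the perturbations to overlap, and on three standard estimates for Jacobi polynomials. Each sparse rate is obtained whenever the denominator of its exponent is positive. This condition is implicit in the original proof, and an example shows that the statement is false without it.

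*Key words and phrases:* Assouad's lemma, Jacobi polynomials, minimax lower bounds, needlets, statistical inverse problems.

## 1. Motivation

An inverse problem is of Jacobi type when the Jacobi polynomials form its singular value decomposition basis. Wicksell's problem is an example, after a change of variables (Johnstone and Silverman (1991)). Smoothness in such problems is measured with the needlets of Petrushev and Xu (2005). Kerkyacharian, Petrushev, Picard, and Willer (2007) computed the $L^p$ risk of needlet thresholding, and the main theorem of Willer (2009) shows that their rates are optimal up to logarithmic factors. Our purpose is to simplify the proof of that theorem.

### 1.1 Earlier proofs

Needlets are redundant, so two combinations with very different coefficients can be close, or even equal. This is the obstacle to building well separated hypotheses.

Willer overcomes it by keeping only needlets whose centres are far apart. For these he proves a reverse $L^p$ inequality, using a multinomial expansion and the Fefferman–Stein maximal inequality. He also proves an almost orthogonality lemma, and he uses two-sided estimates of needlet norms. The regular rate then follows from the Varshamov–Gilbert bound and a theorem on testing many hypotheses, with different arguments for $p<2$ and $p>2$. The sparse rates have a separate construction.

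Related models have been handled in a similar way. On the sphere, Baldi, Kerkyacharian, Marinucci, and Picard (2009) and Gautier and Le Pennec (2018) rely on a reverse inequality for a subfamily of needlets. For the Radon transform, Kerkyacharian, Le Pennec, and Picard (2012) apply Fano's lemma to several sets of hypotheses.

### 1.2 Main tools

The proof below does not separate the hypotheses from one another. We take all the sums $\sum_k\pm h_k$, cut the interval into cells according to which $|h_k|$ is largest, and change only the $k$th sign on the $k$th cell. This is the argument of Assouad (1983), with cells in place of disjoint supports. It bounds the risk from below by a multiple of $\int\max_k|h_k|^p\,d\mu$, however much the $h_k$ overlap.

For the $h_k$ we use localized kernels centred at the $m$ quadrature nodes closest to an endpoint. One node gives a sparse rate, and half of the nodes give the regular rate.

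None of the ingredients listed in Section 1.1 is needed. What we quote about Jacobi polynomials is the order of the Christoffel function, the spacing of the zeros, and the kernel estimate of Petrushev and Xu. These facts also underlie the original proof.

Section 2 states the result and Section 3 describes the needlets. Section 4 proves the theorem. Section 5 proves the two lemmas of Section 3 and checks the counterexample.

## 2. Main result

### 2.1 Model and assumptions

Let $d\mu(x)=(1-x)^\alpha(1+x)^\beta dx$ on $[-1,1]$, with $\alpha,\beta>-1/2$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $\langle\cdot,\cdot\rangle$ for the scalar product of $U=L^2(\mu)$, and $(P_l)_{l\ge0}$ for the orthonormal Jacobi polynomials. Let $K$ be a bounded linear operator from $U$ to a Hilbert space $V$ such that, for some $\nu>0$,

$$K^*KP_l=b_l^2P_l\quad(l\ge0),\qquad b_l\asymp l^{-\nu}\quad(l\ge1).$$

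The observation is

$$Y(z)=(Kf,z)_V+\varepsilon\,\xi(z),\qquad z\in V,$$

where $\xi$ is a Gaussian white noise on $V$. Its law is denoted by $\mathbb P_f$.

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters and cutoff functions, and never on $\varepsilon$ or on the indices $j,k,m,n$. The relation $\asymp$ means that the ratio lies between two such constants.

### 2.2 Minimax rates

Let $(\psi_{j,k})$ be the needlets defined in Section 3.1. Put

$$N_j(f)=\Big(\sum_k|\langle f,\psi_{j,k}\rangle|^q\,\|\psi_{j,k}\|_q^q\Big)^{1/q},\qquad \|f\|_{B^s_{q,r}}=\big\|(2^{js}N_j(f))_{j\ge0}\big\|_{\ell^r},$$

with a maximum in place of the sum if $q=\infty$. (Willer's index $\pi$ is our $q$.) Let $B^s_{q,r}(M)$ be the set of $f\in U$ with $\|f\|_{B^s_{q,r}}\le M$. The minimax risk is

$$R_\varepsilon=\inf_{\hat f}\ \sup_{f\in B^s_{q,r}(M)}\mathbb E_f\|\hat f-f\|_p^p,$$

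where $\hat f$ ranges over all estimators based on $Y$. For $\gamma\in\{\alpha,\beta\}$, define

$$\zeta(s)=\frac{s}{s+\nu+\frac12},\qquad \kappa_\gamma=s+\nu+2(1+\gamma)\Big(\frac12-\frac1q\Big),\qquad \zeta(s,\gamma)=\frac{s-2(1+\gamma)(\frac1q-\frac1p)}{\kappa_\gamma}.$$

**Theorem 1.** *Let $1\le p<\infty$, $1\le q,r\le\infty$, $s>0$ and $M>0$. Let $\zeta$ be the minimum of $\zeta(s)$ and of those $\zeta(s,\gamma)$, $\gamma\in\{\alpha,\beta\}$, for which $\kappa_\gamma>0$. Then there is $c>0$ such that*

$$R_\varepsilon\ge c\,\varepsilon^{\zeta p}\qquad\text{for all }0<\varepsilon\le1.$$

### 2.3 Comparison with the original statement

Willer's Theorem 2 (in the numbering of the first HAL version) is this inequality for $1<p<\infty$ and $s\ge1/q$. It is printed without the condition $\kappa_\gamma>0$. His proof needs that condition, since it works at a level $j$ with $2^j\asymp\varepsilon^{-1/\kappa_\gamma}$.

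The condition is automatic for $q\ge2$. It also holds throughout the range of the upper bound of Kerkyacharian, Petrushev, Picard, and Willer (2007), whose assumptions imply $\kappa_\gamma>\nu+\frac12$.

Thus Theorem 1 contains the printed statement, except when a denominator vanishes or the printed minimum is attained only by fractions with negative denominator. In the first case the printed exponent is undefined. In the second we do not assert the printed inequality, and it can fail.

**Example.** Take the parameters of Wicksell's problem, $\alpha=0$, $\beta=1$, $\nu=\frac12$, with $s=q=r=1$ and $p=\frac87$. Then $\kappa_\beta=-\frac12$ and $\zeta(s,\beta)=-1$, so the printed inequality would force $R_\varepsilon\to\infty$ as $\varepsilon\to0$. However, $B^1_{1,1}(M)$ is bounded in $L^p(\mu)$, as we check in Section 5. Hence the estimator $\hat f=0$ has bounded risk.

## 3. Construction and properties of needlets

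### 3.1 Construction of Jacobi needlets

For $n\ge1$ and a real function $g\in C_c^\infty(0,\infty)$, extended by $g(0)=0$, set

$$S_n(x)=\sum_{l<n}P_l(x)^2,\qquad L_n^g(x,y)=\sum_{l}g(l/n)P_l(x)P_l(y).$$

For $n=2^j$ with $j\ge1$, let $\eta_{j,k}=\cos\theta_{j,k}$, $1\le k\le n$, be the zeros of $P_n$, where $0<\theta_{j,1}<\dots<\theta_{j,n}<\pi$. The weights of the Gaussian quadrature at these nodes are the Christoffel numbers

$$\lambda_{j,k}=1/S_n(\eta_{j,k}).$$

Fix a real $C^\infty$ function $a$ supported in $[\frac12,2]$, with $\sum_{i\ge0}a^2(t/2^i)=1$ for $t\ge1$. The needlets of level $j\ge1$ are

$$\psi_{j,k}=\lambda_{j,k}^{1/2}\sum_l a(l/2^{j-1})P_l(\eta_{j,k})P_l,\qquad1\le k\le2^j.$$

They involve only the degrees $2^{j-2}<l<2^j$. Level $0$ consists of the single function $P_0$. The whole system is a tight frame of $U$, so $f=\sum_{j,k}\langle f,\psi_{j,k}\rangle\psi_{j,k}$ for $f\in U$. A shift in the numbering of the levels changes the Besov norm by a bounded factor and does not affect Theorem 1.

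### 3.2 Properties of Jacobi needlets

Put

$$w_n(\cos\theta)=(\theta+1/n)^{2\alpha+1}(\pi-\theta+1/n)^{2\beta+1},\qquad0\le\theta\le\pi.$$

Uniformly in $n$ and $x$, this is of the same order as the usual weight $(1-x+n^{-2})^{\alpha+1/2}(1+x+n^{-2})^{\beta+1/2}$. We quote three estimates.

*Christoffel function* (Nevai (1979), Section 6.3). There are $c_1,c_2>0$ such that, for all $n\ge1$ and $x\in[-1,1]$,

$$c_1\,n/w_n(x)\le S_n(x)\le c_2\,n/w_n(x).\tag{1}$$

*Spacing of the zeros* (Nevai (1979); see also Petrushev and Xu (2005), Section 3). With $n=2^j$, $\theta_{j,0}=0$ and $\theta_{j,n+1}=\pi$,

$$\theta_{j,k+1}-\theta_{j,k}\asymp1/n,\qquad0\le k\le n.\tag{2}$$

*Localization* (Petrushev and Xu (2005), estimate (1.3) and Theorem 2.4). For every $g\in C_c^\infty(0,\infty)$ and $\rho\ge1$, there is $C$ such that, for all $n\ge1$, $x=\cos\theta$ and $y=\cos\phi$ with $\theta,\phi\in[0,\pi]$,

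$$|L_n^g(x,y)|\le\frac{Cn}{\sqrt{w_n(x)w_n(y)}\,(1+n|\theta-\phi|)^{\rho}}.\tag{3}$$

We use two standard consequences, both proved in Section 5.

**Lemma 1.** *Let $g\in C_c^\infty(0,\infty)$. For $n=2^j\ge2$, put $u_k=\lambda_{j,k}L_n^g(\cdot,\eta_{j,k})$. Then, with $C$ depending on $g$ but not on $j$ or $k$,*

$$\Big\|\sum_{k=1}^n|u_k|\Big\|_\infty\le C,\qquad\|u_k\|_1\le C\lambda_{j,k}.$$

**Lemma 2.** *For $1\le q\le\infty$, $j\ge1$ and $f\in L^q(\mu)$, we have $N_j(f)\le C\|f\|_q$.*

## 4. Proof of the main result

### 4.1 Scheme of the proof

All the statistics is contained in the following version of Assouad's lemma. The functions $h_k$ need not be orthogonal, or even linearly independent.

**Lemma 3.** *Let $h_1,\dots,h_m$ be polynomials satisfying:*

- *Condition (i): $f_\sigma=\sum_k\sigma_kh_k$ belongs to $B^s_{q,r}(M)$ for every $\sigma\in\{-1,1\}^m$;*
- *Condition (ii): $\|Kh_k\|_V\le\varepsilon$ for every $k$.*

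*Then $R_\varepsilon\ge\frac14\int\max_k|h_k|^p\,d\mu$.*

*Proof.* Partition $[-1,1]$ into Borel sets $E_1,\dots,E_m$ such that $|h_k|=\max_i|h_i|$ on $E_k$. Given an estimator $\hat f$, put

$$D_k(\sigma)=\int_{E_k}|\hat f-f_\sigma|^p\,d\mu.$$

Let $\sigma'$ be $\sigma$ with its $k$th sign reversed. Since $f_\sigma-f_{\sigma'}=\pm2h_k$, convexity gives, for every value of the observation,

$$D_k(\sigma)+D_k(\sigma')\ge2\int_{E_k}|h_k|^p\,d\mu.$$

The laws $\mathbb P_{f_\sigma}$ and $\mathbb P_{f_{\sigma'}}$ differ by a Gaussian shift. The measure $\min(\mathbb P_{f_\sigma},\mathbb P_{f_{\sigma'}})$ therefore has mass $2\Phi(-\|Kh_k\|_V/\varepsilon)$, where $\Phi$ is the standard normal distribution function. By (ii), this mass is at least $2\Phi(-1)>\frac14$. Integrating against this measure yields

$$\mathbb E_{f_\sigma}D_k(\sigma)+\mathbb E_{f_{\sigma'}}D_k(\sigma')\ge\frac12\int_{E_k}|h_k|^p\,d\mu.$$

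Average over $\sigma$, noting that $\sigma\mapsto\sigma'$ is a bijection, and then sum over $k$:

$$2^{-m}\sum_\sigma\mathbb E_{f_\sigma}\|\hat f-f_\sigma\|_p^p\ge\frac14\int\max_k|h_k|^p\,d\mu.$$

By (i), the left side is at most the maximal risk of $\hat f$ over $B^s_{q,r}(M)$. ∎

### 4.2 One family of hypotheses

**Proposition 1.** *Take the parameters of Theorem 1. Let $\gamma\in\{\alpha,\beta\}$, $n=2^j\ge2$, $1\le m\le n/2$ and $v=(m/n)^{2(1+\gamma)}$. Then, for all $\varepsilon>0$,*

$$R_\varepsilon^{1/p}\ge c\,v^{1/p}\min\big\{n^{-s}v^{-1/q},\ \varepsilon n^\nu(m/v)^{1/2}\big\}.$$

*Proof.* Drop the index $j$. Number the nodes $\eta_k$ starting from the endpoint $1$ if $\gamma=\alpha$, and from $-1$ if $\gamma=\beta$. By (1) and (2), $\lambda_k\asymp k^{2\gamma+1}n^{-2\gamma-2}$ for $k\le n/2$. Hence

$$\sum_{k\le m}\lambda_k\asymp v,\qquad\max_{k\le m}\lambda_k\le Cv/m.\tag{4}$$

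Fix an integer $A\ge2c_2/c_1$. Since $w_{An}\le w_n$, estimate (1) gives $S_{An}\ge2S_n$. Fix a $C^\infty$ function $g$ supported in $[\frac12,2A]$ and equal to $1$ on $[1,A]$. Let $u_k$ be the functions of Lemma 1. Parseval's identity gives

$$\|u_k\|_2^2\ge\lambda_k^2\big(S_{An}(\eta_k)-S_n(\eta_k)\big)\ge\lambda_k^2S_n(\eta_k)=\lambda_k.\tag{5}$$

Put

$$G=\max_{k\le m}|u_k|,\qquad H=\sum_{k\le m}|u_k|.$$

By Lemma 1 and (4), $\|H\|_\infty\le C$ and $\|H\|_1\le Cv$. Thus

$$\|H\|_t\le Cv^{1/t},\qquad1\le t\le\infty.\tag{6}$$

Let $p'$ be the exponent conjugate to $p$. From (4), (5), Hölder's inequality and (6),

$$cv\le\sum_{k\le m}\|u_k\|_2^2\le\int GH\,d\mu\le\|G\|_p\|H\|_{p'}\le C\|G\|_p\,v^{1-1/p}.$$

Therefore

$$\|G\|_p\ge cv^{1/p}.\tag{7}$$

We apply Lemma 3 to $h_k=\tau u_k$, $1\le k\le m$, where $\tau>0$ is chosen below. These functions involve only the $P_l$ with $n/2\le l\le2An$.

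*Condition (i).* We have $N_i(f_\sigma)=0$ unless $i\ge1$ and $n/2<2^i<8An$. The number of such levels is bounded. Since $|f_\sigma|\le\tau H$, Lemma 2 and (6) give

$$\|f_\sigma\|_{B^s_{q,r}}\le Cn^s\|f_\sigma\|_q\le C\tau n^sv^{1/q}.$$

*Condition (ii).* By the decay of the singular values, Lemma 1 and (4),

$$\|Kh_k\|_V^2\le C\tau^2n^{-2\nu}\|u_k\|_2^2\le C\tau^2n^{-2\nu}\|u_k\|_\infty\|u_k\|_1\le C\tau^2n^{-2\nu}v/m.$$

Both conditions hold for $\tau=c\min\{n^{-s}v^{-1/q},\ \varepsilon n^\nu(m/v)^{1/2}\}$ with $c$ small enough. Lemma 3 then gives $R_\varepsilon\ge\frac14\tau^p\|G\|_p^p$, and (7) completes the proof. ∎

Two steps above have close precedents. Willer also passes from $L^2$ to $L^p$ by Hölder's inequality in his regular case. Widening the frequency band so that (5) follows by subtraction is a device from the theory of spectral kernels; see Coulhon, Kerkyacharian, and Petrushev (2012). It spares us the harder narrow-band estimate of Kyriazis, Petrushev, and Xu (2008, Proposition 2.4).

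### 4.3 Sparse and regular cases

For any $\kappa>0$ and $0<\varepsilon\le1$, there is a power of two $n\ge2$ with $2\varepsilon^{-1/\kappa}\le n<4\varepsilon^{-1/\kappa}$.

*Sparse cases.* With $m=1$, Proposition 1 reads

$$R_\varepsilon^{1/p}\ge c\,n^{-s+2(1+\gamma)(1/q-1/p)}\min\{1,\ \varepsilon n^{\kappa_\gamma}\}.$$

If $\kappa_\gamma>0$, the choice $n\asymp\varepsilon^{-1/\kappa_\gamma}$ gives $R_\varepsilon^{1/p}\ge c\,\varepsilon^{\zeta(s,\gamma)}$.

*Regular case.* With $m=n/2$, the number $v$ is a constant, and Proposition 1 reads

$$R_\varepsilon^{1/p}\ge c\,n^{-s}\min\{1,\ \varepsilon n^{s+\nu+1/2}\}.$$

The choice $n\asymp\varepsilon^{-1/(s+\nu+1/2)}$ gives $R_\varepsilon^{1/p}\ge c\,\varepsilon^{\zeta(s)}$.

The exponent $\zeta$ is one of those just obtained, so Theorem 1 is proved. ∎

## 5. Appendix

The proofs of the two lemmas follow familiar lines. Compare Petrushev and Xu (2005, Proposition 2.5) and, on the sphere, Baldi, Kerkyacharian, Marinucci, and Picard (2009, Lemma 2).

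**Proof of Lemma 1.** Let $x=\cos\theta$, $y=\cos\phi$ and $\delta=1+n|\theta-\phi|$. We have $\theta+1/n\le\delta(\phi+1/n)$, and the same holds for $\pi-\theta$ and $\pi-\phi$. By symmetry, both $w_n(x)/w_n(y)$ and its reciprocal are at most $\delta^{2(\alpha+\beta+1)}$. So (3) with $\rho=\alpha+\beta+3$ gives

$$|L_n^g(x,y)|\le\frac{Cn}{\max\{w_n(x),w_n(y)\}\,(1+n|\theta-\phi|)^2}.\tag{8}$$

By (1), $\lambda_{j,k}\le Cw_n(\eta_{j,k})/n$. Hence (8) and (2) give

$$\sum_k|u_k(x)|\le C\sum_k(1+n|\theta-\theta_{j,k}|)^{-2}\le C.$$

In the variable $\theta$, the density of $\mu$ is $(1-\cos\theta)^{\alpha+1/2}(1+\cos\theta)^{\beta+1/2}$, which is at most $Cw_n(\cos\theta)$. Hence (8) also gives

$$\|u_k\|_1\le C\lambda_{j,k}\int_0^\pi\frac{n\,d\theta}{(1+n|\theta-\theta_{j,k}|)^2}\le C\lambda_{j,k}.\qquad∎$$

**Proof of Lemma 2.** Apply Lemma 1 with $g(t)=a(2t)$, and drop the index $j$. Then $\psi_k=\lambda_k^{-1/2}u_k$, with $\|u_k\|_\infty\le C$ and $\|u_k\|_1\le C\lambda_k$. For $q<\infty$ it follows that $\|u_k\|_q^q\le C\lambda_k$. By Hölder's inequality,

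$$|\langle f,\psi_k\rangle|^q\|\psi_k\|_q^q\le\lambda_k^{-q}\,\|u_k\|_q^q\,\|u_k\|_1^{q-1}\int|f|^q|u_k|\,d\mu\le C\int|f|^q|u_k|\,d\mu.$$

Summing over $k$ and using $\sum_k|u_k|\le C$ gives the claim. For $q=\infty$,

$$|\langle f,\psi_k\rangle|\,\|\psi_k\|_\infty\le\lambda_k^{-1}\|f\|_\infty\|u_k\|_1\|u_k\|_\infty\le C\|f\|_\infty.\qquad∎$$

**Verification of the example.** This is not used in the proof of Theorem 1. For $\alpha=0$ and $\beta=1$, estimate (1) gives $S_n\le Cn^4$. By the Cauchy–Schwarz inequality, a polynomial $Q$ of degree less than $n$ satisfies

$$\|Q\|_\infty^2\le Cn^4\|Q\|_2^2\le Cn^4\|Q\|_\infty\|Q\|_1.$$

Hence $\|Q\|_{8/7}\le\|Q\|_\infty^{1/8}\|Q\|_1^{7/8}\le Cn^{1/2}\|Q\|_1$. Apply this to each needlet in the frame expansion of $f\in B^1_{1,1}(M)$, which converges in $L^2(\mu)$ and so in $L^{8/7}(\mu)$. We obtain

$$\|f\|_{8/7}\le C\sum_j2^{j/2}\sum_k|\langle f,\psi_{j,k}\rangle|\,\|\psi_{j,k}\|_1\le CM.\qquad∎$$
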